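# The oracle complexity of stochastic mixed variational inequalities whose samples are monotone only near the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stochastic mixed variational inequalities whose mean operator is $\mu$-strongly monotone. The sample operators are assumed to agree at the solution and to be monotone and $L$-Lipschitz within distance $r\ge0$ of the feasible set. Let $\kappa=L/\mu\ge10$, and let $R$ bound the initial distance to the solution. We prove that the dimension-free number of oracle calls needed to come within $R/2$ of the solution, with probability $1/2$, is
$$\Theta\left(\min\left\{\frac{\kappa^2}{\log^2\kappa},\ \kappa\Big(1+\frac{B}{\log(2+B)}\Big)^{2/3}\right\}\right),\qquad B=\frac{R}{r\sqrt\kappa}.$$
The lower bound covers all randomized algorithms, with unlimited reuse of samples and free projections. Thus monotonicity on the feasible set alone gives complexity $\Theta(\kappa^2/\log^2\kappa)$, while a margin of $R/\sqrt\kappa$ reduces it to $\Theta(\kappa)$. The matching algorithms use one proximal evaluation per step and never query an infeasible point. For $r\ge R\kappa^{-2}\log^2\kappa$, we also determine the complexity at every smaller accuracy.

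**Keywords:** mixed variational inequality; stochastic approximation; single projection; sample reuse; $R$-linear convergence; lower complexity bound

**Mathematics Subject Classification:** 47H05, 65K15, 68Q25, 90C15, 90C33

## 1. Introduction

Optimality conditions for stochastic convex programs, saddle point problems and games share a common form. Let $X\subset\mathbb R^n$ be closed and convex, let $g$ be proper, convex and lower semicontinuous, and let $T(x)=\mathbb E[T(x,\xi)]$. The stochastic mixed variational inequality problem (SMVIP) asks for $x^*\in X$ with
$$\langle T(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0\qquad\forall y\in X.\tag{1.1}$$
An algorithm sees only values of the sample operators $T(\cdot,\xi)$. Suppose that these are $L$-Lipschitz and that $T$ is $\mu$-strongly monotone, and put $\kappa=L/\mu$.

Stochastic approximation for such problems goes back to Jiang and Xu [2]. Later methods combine growing batches with extragradient or golden ratio steps [3–5]. Dilshad, Al-Dayel, Nwawuru and Agarwal [1] propose a self-adaptive method of this type, which uses one proximal step and evaluates each batch at two points. They aim at $R$-linear convergence with a factor of the form $1-c/\kappa$, assuming monotonicity only on $X$.

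A geometric rate needs more than their condition $\sum1/N_k<\infty$ on the batch sizes. For $T(x,\xi)=x-\xi$ on $\mathbb R$ with Gaussian $\xi$, their iterate $x_{k+1}$ has conditional variance at least $c/N_k$. The natural setting for a geometric rate *per oracle call* is the one in which the noise vanishes at $x^*$. There the elementary method
$$x_{k+1}=\operatorname{prox}_{\lambda g}\big(x_k-\lambda T(x_k,\xi_k)\big),\qquad\lambda=\mu/L^2,\tag{1.2}$$
with the indicator of $X$ included in $g$, contracts the mean squared error by $1-\kappa^{-2}$. The question is whether $\kappa^2$ can be replaced by $\kappa$, as it can for deterministic problems.

Positive answers are known under additional conditions.

- For gradients of smooth convex losses, a larger stepsize suffices [6].
- Under uniformly bounded variance, operator extrapolation has a transient term linear in $\kappa$ [7]. Ji, Lan and Zhu [8] allow variance $\varsigma\langle T(x)-T(x^*),x-x^*\rangle$ and obtain the factor $(L+\varsigma)/\mu$. A random skew-symmetric part makes $\varsigma$ of order $L^2/\mu$, which gives $\kappa^2$ again.
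- Same-sample extragradient methods [9–11] use strong convexity of $g$ or the average of the moduli of the individual samples. Both can be zero when $\mu>0$. Yoon and Loizou [12] study other limitations of these methods.

On the negative side, $\Omega(\kappa\log(1/\epsilon))$ is the classical bound for deterministic problems [13]. Novoselov et al. [14] prove stochastic lower bounds in terms of a strong growth parameter.

**Remark 1.** The set on which the samples are monotone is part of the model. For smooth convex $f_0$ and $c$, the Lagrangian of the problem $\min\{f_0(z):c(z)\le0\}$ gives the operator
$$(z,t)\mapsto\big(\nabla f_0(z)+t\nabla c(z),\,-c(z)\big).$$
It is monotone for multipliers $t\ge0$, and in general not beyond. Adding a quadratic regularizer to $f_0$ extends monotonicity a short distance into $t<0$. We call the distance to which the samples remain monotone and Lipschitz outside $X$ the *margin*.

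**Motivation and contributions:** We show that the margin decides the answer. Suppose that the samples have margin $r$ and agree at $x^*$, that $\|x_0-x^*\|\le R$, and that $\kappa\ge10$.

i) For every $r\in[0,\infty]$ we determine, up to absolute constants, the dimension-free number of calls needed to come within $R/2$ of $x^*$ with probability $1/2$ (Theorem 3). With $B=R/(r\sqrt\kappa)$, it is as follows.

| Margin | Number of oracle calls |
|---|---|
| $r/R\le\kappa^{-2}\log^2\kappa$ | $\kappa^2/\log^2\kappa$ |
| $\kappa^{-2}\log^2\kappa\le r/R\le\kappa^{-1/2}$ | $\kappa\,(B/\log(2+B))^{2/3}$ |
| $r/R\ge\kappa^{-1/2}$ | $\kappa$ |

ii) In particular, when monotonicity holds only on $X$, no algorithm improves on (1.2) by more than a factor of order $\log^2\kappa$ at this accuracy. A self-adaptive single-projection method gains this factor, and it converges $R$-linearly almost surely with one sample per iteration (Theorem 1).

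iii) A second method decides from the observed motion how long to reuse each sample (Theorem 2). In the last two rows of the table it is optimal at every accuracy. It queries only points of $X$, so it profits from an extension of the samples that it never evaluates.

We have not found an earlier study of the dependence on the margin. Several of our tools are borrowed. The basic step is the forward-reflected-backward step of Malitsky and Tam [15], combined with the same-sample principle of [9]. Averaging after several steps resembles Lookahead [16]. Lemma 1 is the self-stress identity of rigidity theory [17], and slowly varying rotations go back to John [18]. Hiding a chain in random directions follows [14, 19], and we use Reed–Solomon codes [20]. The new ingredients are the two comparison inequalities of Section 2, the reuse rule and the hard instance of Section 5.2.

**Organization:** Section 2 proves the comparison inequalities. Section 3 gives the assumptions and algorithms, and Section 4 analyzes them. Section 5 proves the lower bounds and the main theorem. Section 6 concludes.

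## 2. Preliminary

**Notation.** The norm is Euclidean and $\log$ is the natural logarithm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. We write $X_r=\{x:\operatorname{dist}(x,X)\le r\}$ and $t_+=\max\{t,0\}$.

In this section, $F$ is monotone and $L$-Lipschitz on $X_r$, and $x^*\in X$ is fixed. Put
$$E(a,b)=\langle F(a)-F(b),a-b\rangle\in[0,L\|a-b\|^2],\qquad D(y)=E(y,x^*).$$
For $x\in X$ write $x[t]=x^*+t(x-x^*)$. For an integer $J\ge1$ define
$$S_1(x)=\sum_{j=1}^J4^jD(x[2^{-j}]),\qquad S_2(x)=\sum_{j=1}^J16^jE\big(x[2\cdot4^{-j}],x[3\cdot4^{-j}]\big).\tag{2.1}$$

A same-sample method gains $D(y)$ at a point $y$ that depends on the sample, where strong monotonicity of the mean says nothing. The lemmas below transfer this gain to a point $x$ chosen before the sample. In their proofs we translate so that $x^*=0$ and $F(0)=0$. We put $h=x-y$ and $\phi(t)=\langle F(ty),y\rangle$. The function $\phi$ is nondecreasing on $[0,1]$, with $\phi(0)=0$ and $\phi(1)=D(y)$.

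**Lemma 1.** *If $z_i\in X_r$, $\sum\gamma_i=0$ and $\sum\gamma_iz_i=0$, then $\sum_{i<j}\gamma_i\gamma_jE(z_i,z_j)=0$.*

*Proof.* The sum equals $(\sum\gamma_i)\sum\gamma_i\langle F(z_i),z_i\rangle-\langle\sum\gamma_iF(z_i),\sum\gamma_iz_i\rangle$. □

**Lemma 2** (no margin). *For $r\ge0$ and $x,y\in X$,*
$$S_1(x)\le2^{J+1}D(y)+4L\|x-x^*\|\|x-y\|+2JL\|x-y\|^2.$$

*Proof.* We have $y-x/2=(y-h)/2=x/2-h$. Hence $E(y,x/2)\ge0$ gives
$$D(x/2)\le\tfrac12D(y)+\langle F(x/2),h\rangle-\tfrac12\langle F(y),h\rangle.$$
Also $-\langle F(y),h\rangle\le-\langle F(x),h\rangle+L\|h\|^2$. Apply both inequalities to the pair $(2^{-j}x,2^{-j}y)$, and set $p_j=2^j\langle F(2^{-j}x),h\rangle$. This gives
$$4^{j+1}D(2^{-j-1}x)\le2^{j+1}\phi(2^{-j})+2(p_{j+1}-p_j)+2L\|h\|^2.$$
Sum over $0\le j<J$, using $\phi\le D(y)$ and $|p_j|\le L\|x\|\|h\|$. □

The middle term in Lemma 2 does not grow with $J$. This is the source of the logarithmic gain.

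**Lemma 3** (positive margin). *For $r\in(0,\infty]$ and $x,y\in X$,*
$$S_2(x)\le4\Big(4^J+\frac{3\|x-y\|}r\Big)D(y)+52JL\|x-y\|^2.$$

*Proof.* Let $a,b,p\in X$, and write $p=(a+b)/2+k$. Put $\beta=(1+\|k\|/r)^{-1}$ and $p'=(a+b)/2-\beta k\in X_r$. Apply Lemma 1 to $a,b,p,p'$ with weights $1+\beta,\,1+\beta,\,-2\beta,\,-2$, and discard nonnegative terms:
$$2\beta(1+\beta)E(a,p)\le(1+\beta)^2E(a,b)+4\beta E(p,p').$$
Since $E(p,p')\le L(1+\beta)^2\|k\|^2$ and $\beta\le1$,
$$E(a,p)\le(1+\|k\|/r)E(a,b)+4L\|k\|^2.\tag{2.2}$$

Let $0<t\le1/4$. Lemma 1 for $2ty,3ty,2tx,3tx$ with weights $3,-2,-3,2$ gives
$$E(2tx,3tx)\le E(2ty,3tx)+E(3ty,2tx).$$
Bound the two terms by (2.2), with $(a,b)=(2ty,4ty)$ and $(a,b)=(3ty,ty)$ respectively. In both cases $E(a,b)\le2t(\phi(4t)-\phi(t))$. Therefore
$$t^{-2}E(2tx,3tx)\le4\big(t^{-1}+3\|h\|/r\big)\big(\phi(4t)-\phi(t)\big)+52L\|h\|^2.$$
Sum over $t=4^{-j}$, $1\le j\le J$. The increments of $\phi$ add up to at most $D(y)$. □

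## 3. Algorithm

### 3.1. Assumptions

We add the indicator of $X$ to $g$, so that $\operatorname{dom}g\subset X$. When the original $g$ is zero, the proximal map is then the projection onto $X$.

(A1) The map $T(\cdot,\cdot)$ is measurable. For almost every $\xi$, the operator $T(\cdot,\xi)$ is monotone and $L$-Lipschitz on $X_r$, where $r\in[0,\infty]$.

(A2) The mean $T$ exists and satisfies $\langle T(x)-T(y),x-y\rangle\ge\mu\|x-y\|^2$ on $X$, with $\mu>0$. The function $g$ is proper, convex and lower semicontinuous.

(A3) At the unique solution $x^*$ of (1.1), $\sigma_*^2:=\mathbb E\|T(x^*,\xi)-T(x^*)\|^2<\infty$.

No sample is required to be strongly monotone. If $F$ is a sample operator, or an average of samples, and $x\in X$ is fixed, then (A2) gives
$$\mathbb E S_1(x)\ge J\mu\|x-x^*\|^2,\qquad\mathbb E S_2(x)\ge J\mu\|x-x^*\|^2.\tag{3.1}$$

**Definition 1.** An algorithm knows $X,g,\mu,L,r$, a point $x_0\in X$ and a bound $R\ge\|x_0-x^*\|$. It may randomize and compute without limit. In one *oracle call* it chooses $x\in X_r$, chooses a fresh independent sample or any earlier one, and receives $T(x,\xi)$.

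Let $\mathcal N(\kappa,s,\epsilon)$ be the least $N$ for which some algorithm with at most $N$ calls returns $\hat x$ satisfying
$$\mathbb P(\|\hat x-x^*\|\le\epsilon R)\ge\tfrac12.$$
This must hold in every dimension, for all problems satisfying (A1)–(A3) with $\sigma_*=0$, $L/\mu=\kappa$ and $r/R=s$.

Throughout, we put
$$B=\frac1{s\sqrt\kappa},\qquad\Psi=\kappa\Big(1+\frac B{\log(2+B)}\Big)^{2/3},\qquad\Phi=\min\Big\{\frac{\kappa^2}{\log^2\kappa},\Psi\Big\},\tag{3.2}$$
with $B=\Psi=\infty$ when $s=0$.

### 3.2. The algorithms for solving (1.1)

A *state* is a pair $w=(x,d)\in X\times\mathbb R^n$. Both methods start at $(x_0,0)$. A *step* with operator $F$ and stepsize $\lambda$ maps $(x,d)$ to $(y,e)$, where
$$y=\operatorname{prox}_{\lambda g}(x-d-\lambda F(x)),\qquad e=\lambda(F(y)-F(x)).\tag{3.3}$$
We measure states with the Hilbert norm $\|(x,d)\|_\circ^2=\|x-d\|^2+2\|d\|^2$, which satisfies
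$$\tfrac23\|x\|^2\le\|(x,d)\|_\circ^2\le2\|x\|^2+4\|d\|^2.\tag{3.4}$$

**Algorithm 1** (one step per batch). Choose $\lambda_0>0$ and deterministic batch sizes $N_k\ge1$. For $k=0,1,\dots$:

1. Let $F_k$ be the average of $N_k$ fresh sample operators.
2. Compute $(y,e)$ from $(x_k,d_k)$ by (3.3), using $F_k$ and $\lambda_k$.
3. If $\|e\|\le\frac14\|y-x_k\|$, accept: set $(x_{k+1},d_{k+1})=(y,e)$ and $\lambda_{k+1}=\lambda_k$.
4. Otherwise reject: keep the state and set $\lambda_{k+1}=\lambda_k/2$.

**Algorithm 2** (adaptive reuse). Fix $\lambda=1/(4L)$ and a speed threshold $\tau>0$. One *round* from a state $w^0$ is as follows.

1. Draw one fresh sample, and let $F=T(\cdot,\xi)$.
2. Generate $w^1,w^2,\dots$ by (3.3) with this $F$. Stop at the first $\nu\ge1$ for which
$$H:=\max_{i\le\nu}\|w^i-w^0\|_\circ\le\nu\tau.$$
3. Let $\hat w$ be the first state attaining the maximum. Return $w^+=(w^0+\hat w+w^\nu)/3$.

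**Remark 2.** Like the method of [1], Algorithm 1 uses one proximal step and two evaluations of each batch. There the second evaluation is at the previous iterate. Here it is at the new point, which depends on the batch. Algorithm 2 keeps a sample for as long as it moves the state at average speed above $\tau$. Its final averaging turns motion around the solution into progress towards it. All queries of both methods lie in $X$.

## 4. Convergence analysis

Put $V(w)=\|w-(x^*,0)\|_\circ^2$.

**Lemma 4.** *Suppose that a step (3.3) satisfies $\|e\|\le\frac14\|y-x\|$, and let $\varepsilon=F(x^*)-T(x^*)$. Then*
$$V(y,e)\le V(x,d)-\|d\|^2-\tfrac14\|y-x\|^2-2\lambda D(y)-2\lambda\langle\varepsilon,x-x^*\rangle+16\lambda^2\|\varepsilon\|^2.$$

*Proof.* Put $z=x-d$ and $z^+=y-e$. The proximal step says that $z-z^+-\lambda F(y)\in\lambda\partial g(y)$. Together with (1.1), this gives
$$\langle z-z^+,y-x^*\rangle\ge\lambda D(y)+\lambda\langle\varepsilon,y-x^*\rangle.$$
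Insert this in the identity
$$\|z^+-x^*\|^2=\|z-x^*\|^2-2\langle z-z^+,y-x^*\rangle-\|z-y\|^2+\|e\|^2.$$
Using $\|z-y\|^2\ge\frac12\|y-x\|^2-\|d\|^2$ and $3\|e\|^2\le\frac3{16}\|y-x\|^2$, we obtain
$$V(y,e)\le V(x,d)-\|d\|^2-\tfrac5{16}\|y-x\|^2-2\lambda D(y)-2\lambda\langle\varepsilon,y-x^*\rangle.$$
Finally, $-2\lambda\langle\varepsilon,y-x\rangle\le\frac1{16}\|y-x\|^2+16\lambda^2\|\varepsilon\|^2$. □

### 4.1. Almost sure convergence without a margin

**Theorem 1.** *Assume (A1)–(A3), with any $r\ge0$. Put*
$$J=1+\lfloor\log_4\kappa\rfloor,\quad\beta=\min\{1,8L\lambda_0\},\quad q=\frac{\beta J^2}{256\kappa^2},\quad\bar n=\lceil\log_2(4L\lambda_0)\rceil_+.$$
*Then Algorithm 1 satisfies*
$$\mathbb E\|x_k-x^*\|^2\le\tfrac32\,3^{\bar n}\Big[(1-q)^k\|x_0-x^*\|^2+16\lambda_0^2\sigma_*^2\sum_{i<k}\frac{(1-q)^{k-1-i}}{N_i}\Big].\tag{4.1}$$
*If $\sum1/N_k<\infty$, then $x_k\to x^*$ almost surely. If $\sigma_*=0$, then $\sup_k(1-q)^{-k}\|x_k-x^*\|^2<\infty$ almost surely, even for $N_k\equiv1$.*

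*Proof.* A rejection requires $\lambda_k>1/(4L)$. Hence there are at most $\bar n$ rejections, and $\lambda_k\ge\beta/(8L)$ for all $k$.

Condition on the history before batch $k$, and omit the index $k$. Put $\vartheta=J\mu/(64L^2)$ and
$$Z=\beta\big(\vartheta S_1(x)-32\vartheta^2L^2\|x-x^*\|^2\big).$$
Since $J\le2^{J-1}\le\sqrt\kappa$, we have $\vartheta2^{J+1}\le1/(16L)$ and $\vartheta JL\le1/64$. Also
$$4\vartheta L\|x-x^*\|\|y-x\|\le\tfrac18\|y-x\|^2+32\vartheta^2L^2\|x-x^*\|^2.$$
Lemma 2, the bound $S_1(x)\le JL\|x-x^*\|^2$ and (3.1) now give, respectively,
$$Z\le2\lambda D(y)+\tfrac14\|y-x\|^2,\qquad Z\le\tfrac1{64}\|x-x^*\|^2,\qquad\mathbb EZ\ge2q\|x-x^*\|^2.\tag{4.2}$$

Write $V=V(x,d)$ and define
$$U=V-\|d\|^2-Z-2\lambda\langle\varepsilon,x-x^*\rangle+16\lambda^2\|\varepsilon\|^2.$$
After an acceptance, the new value of $V$ is at most $U$, by Lemma 4. In either case,
$$U\ge\|x-d-x^*\|^2+\|d\|^2-\tfrac18\|x-x^*\|^2\ge\tfrac34\big(\|x-d-x^*\|^2+\|d\|^2\big)\ge\tfrac38V.$$
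After a rejection, the new value of $V$ is therefore at most $3U$.

Let $n_k$ count the rejections before iteration $k$, and put $W_k=3^{-n_k}V(x_k,d_k)$. We have shown that $W_{k+1}\le3^{-n_k}U$. By (4.2), (3.4) and $4q\le1$,
$$\mathbb E[W_{k+1}\mid\text{history}]\le(1-q)W_k+16\lambda_0^2\sigma_*^2/N_k.$$
Iterating and using (3.4) proves (4.1). If $\sum1/N_k<\infty$, its right-hand side is summable in $k$, so $x_k\to x^*$ almost surely. If $\sigma_*=0$, then $(1-q)^{-k}W_k$ is a nonnegative supermartingale, hence almost surely bounded. □

### 4.2. Rate of convergence with a margin

For $B\ge0$, let $A(B)$ be the least $A\ge4$ with $A^3/\log A\ge B^2$. Then
$$\frac{A(B)}{\log A(B)}\asymp\Big(1+\frac B{\log(2+B)}\Big)^{2/3}.\tag{4.3}$$
Indeed, both sides are of order one if $A(B)=4$. Otherwise $A=A(B)$ satisfies $A/\log A=(B/\log A)^{2/3}$ and $B^{2/3}\le A\le B$.

**Theorem 2.** *Assume (A1)–(A3), with $r>0$ and $\sigma_*=0$.*

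*(i) Let $A\ge\max\{4,\tau/r\}$. Starting from $w$, $K$ rounds of Algorithm 2 use at most $K+3\sqrt{KV(w)}/\tau$ steps. The final state $w'$ satisfies*
$$\mathbb EV(w')\le\exp\Big(-\frac{K\log A}{1080\,\kappa A}\Big)V(w).$$

*(ii) Let $\|x_0-x^*\|\le R$. For $l=0,\dots,I-1$, run $K_l$ rounds with threshold $\tau_l$, where*
$$A_l=A(2^{-l}B),\qquad K_l=\Big\lceil\frac{1500\,\kappa A_l}{\log A_l}\Big\rceil,\qquad\tau_l=\frac{2^{-l}R}{\sqrt{K_l}}.$$
*The final point satisfies $\mathbb E\|x-x^*\|^2\le\frac324^{-I}R^2$, and the expected number of oracle calls is $O(\Psi+\kappa I)$.*

*Proof.* (i) Consider one round, and write $w^i=(x^i,d^i)$. Since $\lambda=1/(4L)$, Lemma 4 applies to every step, with $\varepsilon=0$. Thus $V(w^i)$ is nonincreasing. The states are bounded, so the round terminates.

The squared norm of the mean of three vectors equals their mean squared norm minus one ninth of the sum of their squared pairwise distances. With Lemma 4, this gives
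$$V(w^+)\le V(w^0)-\tfrac13\|d^0\|^2-\Delta,\qquad\Delta=\frac1{6L}\sum_{i=1}^\nu D(x^i)+\frac{H^2}9.\tag{4.4}$$

Take $J=\lfloor\log_4A\rfloor$, so that $4^J\le A$ and $\frac13\log A\le J\le A/4$. By (3.4) and the stopping rule,
$$\|x^i-x^0\|\le\sqrt{3/2}\,H\le\tfrac43\nu\tau\qquad(i\le\nu).$$
Apply Lemma 3 with $x=x^0$ and with $y$ minimizing $D$ among $x^1,\dots,x^\nu$:
$$S_2(x^0)\le\frac{4(A+4\nu A)}\nu\sum_{i=1}^\nu D(x^i)+78JLH^2\le180AL\,\Delta.$$
The sample is independent of $w^0$. Hence (3.1) gives
$$\mathbb E[\Delta\mid w^0]\ge\frac{\log A}{540\,\kappa A}\|x^0-x^*\|^2.$$
Together with (4.4) and (3.4), this proves the contraction.

By minimality of $\nu$, we have $\nu\le1+H/\tau$. By (4.4), the values $H^2$ over all rounds sum to at most $9V(w)$. The Cauchy–Schwarz inequality gives the bound on the number of steps.

(ii) The definition of $A_l$ gives $\tau_l/r=2^{-l}B\sqrt{\kappa/K_l}\le A_l$. Since $1500/1080>\log4$, part (i) shows inductively that $\mathbb EV\le4^{-l}R^2$ after $l$ stages. By Jensen's inequality, stage $l$ uses at most $4K_l$ steps in expectation. Each step needs at most two calls.

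Halving $B$ multiplies $B/\log(2+B)$ by at most $3/4$, because $2+B\le(2+B/2)^{3/2}$. Thus (4.3) gives $\sum_{l<I}K_l=O(\Psi+\kappa I)$. □

## 5. Lower bounds and optimality

We now state the main result, with $\Phi$ as in (3.2).

**Theorem 3.** *Let $\kappa\ge10$, $s\in[0,\infty]$ and $0<\epsilon\le\frac12$. In the model of Definition 1,*
$$\Phi+\kappa\log\frac1\epsilon\ \lesssim\ \mathcal N(\kappa,s,\epsilon)\ \lesssim\ \min\Big\{\frac{\kappa^2}{\log^2\kappa}\log\frac1\epsilon,\ \Psi+\kappa\log\frac1\epsilon\Big\}.\tag{5.1}$$
*Consequently:*

*(i) $\mathcal N(\kappa,s,\frac12)\asymp\Phi$ for every $s$. In particular, $\mathcal N(\kappa,0,\frac12)\asymp\kappa^2/\log^2\kappa$.*

*(ii) If $s\ge\kappa^{-2}\log^2\kappa$, then $\mathcal N(\kappa,s,\epsilon)\asymp\Psi+\kappa\log(1/\epsilon)$.*

The proof is completed in Section 5.3.

### 5.1. A hidden chain

Divide the coordinates into blocks of size $Q$, and let $c_1,\dots,c_M$ be coordinate vectors in distinct blocks. Fix weights $\omega_j\in[0,W]$, a tolerance $\gamma\in(0,W]$ and an interval $[t_0,t_1]\subset(0,\infty)$.

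Choose a Lipschitz function $\chi:[0,\infty)\to[0,1]$ and a number $\eta>0$ such that
$$\chi=1\text{ on }[t_0,t_1],\qquad\chi=0\text{ outside }(2\eta,1/\eta),\qquad|t\chi'(t)|\le\frac\gamma{4W}\ \text{ a.e.}$$
A function piecewise linear in $\log t$ will do. Neither $\chi$ nor $\eta$ depends on $Q$. With $y_j=\langle c_j,x\rangle$, define
$$G_l(x)=\chi(\|x\|)\sum_{j=1}^l\omega_j\,\chi\Big(\sqrt{y_j^2+y_{j+1}^2}\Big)(y_{j+1}c_j-y_jc_{j+1}),\qquad G=G_{M-1}.\tag{5.2}$$
The map $G_l$ involves only $c_1,\dots,c_{l+1}$.

**Lemma 5.** *The map $G$ is $3W$-Lipschitz, and $G+\gamma\,\mathrm{Id}$ is monotone. If $x$ is fixed and each $c_j$ with $j>l$ is uniformly distributed in its block, then*
$$\mathbb P(G(x)\ne G_l(x))\le\eta^{-4}/Q.$$

*Proof.* The terms of (5.2) with odd $j$ act on mutually orthogonal planes, as do those with even $j$. Differentiating with the cutoffs frozen gives a skew-symmetric matrix of norm at most $2W$. Differentiating the inner cutoffs adds a matrix of norm at most $2W\cdot\gamma/(4W)$. The same bound holds for the outer cutoff, since the sum in (5.2) has norm at most $2W\|x\|$. This proves the first sentence.

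If $\|x\|>1/\eta$, both maps vanish at $x$. Otherwise at most $\eta^{-4}$ coordinates of $x$ exceed $\eta$ in absolute value. Except with probability $\eta^{-4}/Q$, none of these is among the $c_j$ with $j>l$. All terms with $j>l$ then vanish. □

We first record the classical bound in a form valid for randomized algorithms.

**Proposition 1.** *For $\kappa\ge10$, all $s$, and $0<\epsilon\le\frac12$, we have $\mathcal N(\kappa,s,\epsilon)\ge\frac\kappa{14}\log\frac1\epsilon$.*

*Proof.* Take $X=\mathbb R^{MQ}$, $g=0$ and $x_0=0$. Choose the $c_j$ independently and uniformly in their blocks. Put $p=1-4/\kappa$, $v=\sum_{j=1}^Mp^jc_j$ and $R=\|v\|$. Define $\omega_M=0$ and $\omega_{j-1}=2p+p^2\omega_j$, so that $\omega_j\le W:=\kappa/4$. Use $\gamma=1$ and $[t_0,t_1]=[p^M,R]$.

The deterministic operator $T(x)=2x+G(x)-\omega_0c_1$ is $1$-strongly monotone and $\kappa$-Lipschitz. The recursion for the weights gives $T(v)=0$.

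Consider an algorithm with $N$ calls, and suppose that $p^{N+1}>\epsilon$. Choose $M$ so large that
$$\sum_{j=N+2}^Mp^{2j}>\epsilon^2R^2.$$
Fix the algorithm's random seed, and simulate it with $G_l$ in place of $G$ at call $l$. The $l$th simulated query depends only on $c_1,\dots,c_l$. By Lemma 5, the simulated and true runs coincide except with probability at most $N\eta^{-4}/Q$.

The simulated output $\hat x$ depends only on $c_1,\dots,c_{N+1}$. It fails if $\|\hat x\|>2R$. Otherwise $\sum_{j>N+1}\langle c_j,\hat x\rangle^2$ has conditional mean at most $4R^2/Q$. The success probability therefore tends to zero as $Q\to\infty$, uniformly over algorithms.

So success requires $p^{N+1}\le\epsilon$. Since $p\ge0.6$, this forces $N\ge1$. Since $\log(1/p)\le7/\kappa$, it also gives $2N\ge N+1\ge\frac\kappa7\log\frac1\epsilon$. □

### 5.2. The hard instance

**Proposition 2.** *Let $N\ge1$, $m=8(N+1)$ and $4\le A\le\sqrt m$. If*
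$$\kappa\ge56000\,\frac{m\log A}A\qquad\text{and}\qquad s\le\frac1{3A\sqrt m},$$
*then $\mathcal N(\kappa,s,\frac12)>N$.*

The solution will be an unknown vertex of a known polytope. Each sample is built from a Lagrangian operator whose multiplier measures the error in one coordinate. On average these multipliers supply strong monotonicity. Away from the solution, however, a call reveals at most two new symbols of the vertex.

*Proof.* Put $M=N+1$, $\delta=m^{-1/2}$ and $\alpha=1/A$. Thus $\delta\le\alpha\le1/4$.

**Step 1: the feasible set.** Let $Q>m+M$ be a prime, to be taken large. Work in $\mathbb R^{(m+M)Q}$, with coordinate vectors $e_{j,a}$ for $1\le j\le m+M$ and $a\in\mathbb F_Q$. For a polynomial $P$ over $\mathbb F_Q$ of degree less than $2M$, set
$$b_i=e_{i,P(i)},\qquad c_j=e_{m+j,P(m+j)},\qquad u=\delta\sum_{i=1}^mb_i,\qquad v=v_P=u+\delta\sum_{j=1}^Mc_j.$$
Then $\|u\|=1$ and $R^2:=\|v\|^2=9/8$. Distinct polynomials agree at fewer than $2M=m/4$ points. Hence, for $P'\ne P$,
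$$\langle u,v_{P'}\rangle\le\tfrac14,\qquad\tfrac74\le\|v-v_{P'}\|^2\le\tfrac94.\tag{5.3}$$
In particular, the closed balls of radius $R/2$ around the points $v_P$ are disjoint.

Let $X$ be the convex hull of $0$ and all the $v_P$. Take $g$ to be its indicator and $x_0=0$. These data do not depend on $P$. Put $Y=X_{\alpha\delta/2}$, which contains $X_{sR}$.

Fix $P$. By (5.3), the inequality $\|x-v\|\le2\langle u,v-x\rangle$ holds at all generators of $X$, and hence on $X$. Define the affine functions
$$\rho(x)=\alpha+\langle u,v-x\rangle,\qquad t_i(x)=\alpha\delta+\delta-\langle b_i,x\rangle.$$
All coordinates of points in $X$ lie in $[0,\delta]$. It follows that, on $Y$,
$$\frac\alpha2\le\rho\le2,\qquad\|x-v\|\le2\rho,\qquad\frac{\alpha\delta}2\le t_i\le3\rho,\qquad\frac1m\sum_{i=1}^mt_i=\delta\rho.\tag{5.4}$$
Also $\|x\|\le2$ on $Y$.

**Step 2: a convex function with curvature of order $1/\rho$.** For $0<\rho<1/4$ put
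$$\varphi(\rho)=\rho\log(4\rho)-\rho+\tfrac14,\qquad\psi(\rho)=\frac{(1-4\rho)^2}\rho.$$
Extend both by zero for $\rho\ge1/4$. They have locally Lipschitz derivatives. Let $z(x)$ be the component of $x-v$ orthogonal to $u$, and define
$$f(x)=\tfrac12\|x\|^2+65\varphi(\rho(x))+\psi(\rho(x))\|z(x)\|^2-f_0,\qquad f_0=\tfrac9{16}+65\varphi(\alpha).$$
Then $f(v)=0$, and $f_0$ is independent of $P$.

Where $\rho<1/4$, the second derivative of $f$ in a direction $k=-au+k_\perp$, with $k_\perp\perp u$, equals
$$\|k\|^2+\frac{65a^2}\rho+\frac{2\|z\|^2a^2}{\rho^3}+4\psi'a\langle z,k_\perp\rangle+2\psi\|k_\perp\|^2.$$
We have $(\psi')^2\le4\psi/\rho^3$ and $\|z\|\le2\rho$. The mixed term is therefore at most $64a^2/\rho+\psi\|k_\perp\|^2$ in absolute value. Moreover, $\psi\le1/\rho$ and $\rho(1+\psi)=\rho+(1-4\rho)_+^2\ge1/5$. Where $\rho>1/4$, the Hessian is the identity. Thus, almost everywhere on $Y$,
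$$\max\Big\{1,\frac1{5\rho}\Big\}\mathrm{Id}\preceq\nabla^2f\preceq\frac{139}\rho\,\mathrm{Id}.\tag{5.5}$$

The gradient is $\nabla f=x-(65\varphi'+\psi'\|z\|^2)u+2\psi z$. Using $|\psi'|\le\rho^{-2}$ and (5.4), we get
$$\|\nabla f\|\le2+65\log(A/2)+8\le65\log A\quad\text{on }Y.\tag{5.6}$$
At the vertex,
$$\nabla f(v)=\Lambda u+\delta\sum_jc_j,\qquad\Lambda=1+65\log(A/4)\in[1,65\log A].\tag{5.7}$$

**Step 3: the samples.** For an affine function $t$, write $[t,f]=t\nabla f-f\nabla t$. Its Jacobian is
$$t\nabla^2f+(\nabla f\,\nabla t^\top-\nabla t\,\nabla f^\top).\tag{5.8}$$
The second part is skew-symmetric, with norm at most $\|\nabla f\|\|\nabla t\|$. All our maps are locally Lipschitz, and $Y$ is convex with nonempty interior. Almost everywhere bounds on Jacobians therefore give Lipschitz and monotonicity bounds on $Y$.

Put $\Gamma=\Lambda\alpha/\delta$ and
$$\ell(x)=1+\langle u,x\rangle,\qquad\theta(x)=\Gamma\,(2\langle c_M,x\rangle-\delta)_+^2,\qquad\omega_j=8\Gamma+(M-j)\alpha\delta\quad(0\le j\le M).$$
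Since $M\alpha\delta=\alpha/(8\delta)$, we have $\omega_j\le W:=9\Gamma$. Let $G$ be the chain (5.2) with $\gamma=\alpha\delta/2$ and $[t_0,t_1]=[\delta,R]$. The sample $\xi=i$ is uniform on $\{1,\dots,m\}$, and
$$T(x,i)=[t_i,f](x)+[\ell,\theta](x)+G(x)-\delta\omega_0c_1.\tag{5.9}$$

*The noise vanishes at $v$.* By (5.7),
$$[t_i,f](v)=\alpha\delta\Big(\Lambda u+\delta\sum_jc_j\Big),\qquad[\ell,\theta](v)=\delta\omega_Mc_M-\alpha\delta\Lambda u,$$
and $G(v)=\delta\sum_{j<M}\omega_j(c_j-c_{j+1})$. The multiples of $u$ cancel. The coefficient of $c_j$ in $T(v,i)$ is $\delta(\alpha\delta+\omega_j-\omega_{j-1})=0$. Thus $T(v,i)=0$ for every $i$.

*Each sample is monotone on $Y$.* By (5.4), (5.5) and (5.8), the operator $[t_i,f]$ is $\gamma$-strongly monotone. The operator $[\ell,\theta]$ is monotone, since $\ell\ge0$ and $\theta$ is convex. Lemma 5 completes the verification.

*The mean is strongly monotone.* The mean of $[t_i,f]$ is $[\delta\rho,f]$, which is $\delta/5$-strongly monotone by (5.5). Since $\gamma\le\delta/8$, we may take $\mu=\delta/14$.

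*Each sample is Lipschitz on $Y$.* By (5.4)–(5.6), the constant of $[t_i,f]$ is at most $417+65\log A\le366\log A$. We have $\ell\le3$, $\|\nabla^2\theta\|\le8\Gamma$ and $\|\nabla\theta\|\le2\Gamma$, so the constant of $[\ell,\theta]$ is at most $26\Gamma$. That of $G$ is at most $27\Gamma$. Since $\alpha\ge\delta$, the total is at most
$$4000\,\frac\alpha\delta\log A=56000\,\frac{m\log A}A\,\mu\le\kappa\mu.$$

Hence every $P$ gives an admissible problem, with solution $v_P$ and $\sigma_*=0$.

**Step 4: what the calls reveal.** Choose $P$ uniformly. Condition on the algorithm's seed and on the first $N$ sample indices $i_1,\dots,i_N$, all of which are independent of $P$. No other sample can be used. For $1\le l\le M$, let $\mathcal H_l$ be generated by
$$b_{i_1},\dots,b_{i_N},\ c_1,\dots,c_l.$$
This fixes at most $2M-1$ values of $P$, whereas any $2M$ values are independent and uniform. Given $\mathcal H_l$, the polynomial $P$ is therefore uniform on a set of at least $Q$ polynomials, and each $c_j$ with $j>l$ is uniform in its block.

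Simulate the algorithm, answering its $l$th call $(x,i)$ with
$$t_i(x)\,x+\big(\tfrac12\|x\|^2-f_0\big)b_i+G_l(x)-\delta\omega_0c_1.\tag{5.10}$$
By induction, the $l$th simulated query is $\mathcal H_l$-measurable, and the simulated output is $\mathcal H_M$-measurable.

The answer (5.10) equals (5.9) whenever
$$\|x-v\|>R/2,\qquad\langle c_M,x\rangle\le\delta/2,\qquad G(x)=G_l(x).$$
Indeed, the first condition gives $\rho(x)>1/4$ by (5.4), and the second makes $[\ell,\theta]$ vanish.

Given $\mathcal H_l$, where $l\le N$, the first condition fails with probability at most $1/Q$, because the balls of Step 1 are disjoint. The second fails with probability at most $16m/Q$, because $\|x\|\le2$. The third fails with probability at most $\eta^{-4}/Q$, by Lemma 5. Finally, the simulated output lies within $R/2$ of $v$ with probability at most $1/Q$.

The true algorithm thus succeeds with probability at most
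$$\frac{1+N(1+16m+\eta^{-4})}Q.$$
The numerator does not depend on $Q$. For a large prime $Q$ the bound is below $1/2$, so the algorithm fails the requirement of Definition 1 for some $P$. □

### 5.3. Proof of Theorem 3

**Upper bounds.** Run Algorithm 1 with $\lambda_0=1/(4L)$ and $N_k\equiv1$ for $\lceil q^{-1}\log(3/\epsilon^2)\rceil$ iterations. Theorem 1 and Markov's inequality give the first upper bound in (5.1).

For $s>0$, use Theorem 2(ii) with $I=\lceil\log_2(3/\epsilon)\rceil$. Its output fails with probability at most $1/6$. Abort the run when the number of calls would exceed three times the bound on its expectation. This happens with probability at most $1/3$, which gives the second upper bound.

**Lower bound.** By Proposition 1 and monotonicity in $\epsilon$, it remains to prove $\mathcal N(\kappa,s,\frac12)\gtrsim\Phi$. With $A(\infty)=\infty$, put
$$\bar A=\min\{A(B),\kappa/\log\kappa\}\ge4,\qquad K=\kappa\bar A/\log\bar A.$$
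By (4.3), $K\asymp\Phi$. Let $c=1/112000$. If $\bar A<4/c$, then $\Phi\lesssim\kappa$, and Proposition 1 suffices.

Suppose that $\bar A\ge4/c$. From $\bar A\log\bar A\le\kappa$ we get $\bar A\le\sqrt K$. From $\bar A^3/\log\bar A\le B^2$ we get $s\bar A\sqrt K\le1$. Since $c^2K\ge16$, there is a multiple $m$ of $8$ in $[c^2K,2c^2K]$. With $A=c\bar A$,
$$4\le A\le\sqrt m,\qquad3sA\sqrt m\le1,\qquad56000\,\frac{m\log A}A\le112000\,c\,\kappa=\kappa.$$
Proposition 2 gives $\mathcal N(\kappa,s,\frac12)\ge m/8\gtrsim\Phi$. This proves (5.1).

Part (i) follows because $\Psi\ge\kappa$. For part (ii), $\Psi$ is nonincreasing in $s$ and has order $\kappa^2/\log^2\kappa$ at $s=\kappa^{-2}\log^2\kappa$. Hence $\Phi\asymp\Psi$ in the stated range. □

## 6. Conclusions

For an SMVIP with monotone Lipschitz samples, a strongly monotone mean and no noise at the solution, the cost of halving the distance bound depends on how far monotonicity extends beyond the feasible set. It ranges from $\kappa^2/\log^2\kappa$ to $\kappa$, and feasible single-projection steps attain it throughout. The lower bounds also apply to every larger class, including those with noise at the solution or with samples that are monotone only in expectation.

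Two limitations remain. The hard instances have very large dimension, so they say nothing about methods whose cost depends on the dimension. For $r/R<\kappa^{-2}\log^2\kappa$, the bounds in (5.1) match at constant accuracy but may differ by a factor of order $\log(1/\epsilon)$ as $\epsilon\to0$. We have not determined the exact dependence on $\epsilon$ in that range.
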